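\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[,]{(}{)}{;}{a}{,}{,}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Quasi-Spherical OSCAR Ball Is the Roundest Polytope of Its Combinatorial Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the unit balls of sorted $L_1$ (SLOPE) penalties, the quasi-spherical OSCAR (QS-OSCAR) ball has the least ratio of circumradius to inradius.
That comparison varies only $p$ weights, although the $3^p-1$ vertices of the ball can be moved independently without changing its face lattice.
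This paper asks whether giving up symmetry can produce a rounder ball, and proves that it cannot.
In every dimension, the QS-OSCAR ball is the unique roundest polytope of its combinatorial type, up to similarity.
More generally, the exact infimum of the ratio and all its minimizers are determined for the combinatorial type of every orbit polytope of a finite reflection group, including permutohedra and hypersimplices.
The underlying result is that a map of the sphere of nonzero degree cannot reduce the circumradii of all the chambers of a reflection group at once.
The proof combines a sharp variance bound for tilted distributions on the group with a homotopy argument.
\end{abstract}

\section{Introduction}
This paper concerns how closely a polyhedral penalty that selects and clusters features can approximate the Euclidean norm.
The penalty of SLOPE \citep{bogdan2015}, which includes the Lasso \citep{tibshirani1996} and OSCAR \citep{bondell2008}, is
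\begin{equation}\label{slope}
\Omega_\lambda(\beta)=\sum_{k=1}^p\lambda_k|\beta|_{(k)},\qquad \lambda_1\ge\dots\ge\lambda_p\ge0,
\end{equation}
where we sort in decreasing order, $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$.
If the weights are positive and distinct, the unit ball is a simplicial polytope with $3^p-1$ vertices and $2^pp!$ facets.
Its faces correspond to the patterns of signs, zeros and ordered clusters of $\beta$ \citep{schneider2022}.

For a $p$-dimensional convex polytope $K$, let $\rho(K)=R(K)/r(K)$ be the ratio of its circumradius to its inradius. The two balls need not be concentric.
\citet[Theorem 2]{nomura2020} proved that, among the unit balls of \eqref{slope}, this ratio is minimized by the QS-OSCAR weights. These weights and the minimum are
\begin{equation}\label{QS}
\lambda^{\rm QS}_k=\sqrt k-\sqrt{k-1},\qquad \rho_p=\Big(\sum_{k=1}^p(\sqrt k-\sqrt{k-1})^2\Big)^{1/2}\sim\tfrac12\sqrt{\log p}.
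\end{equation}
Is the loss $\rho_p$ caused by the symmetry of SLOPE, or is it already forced by the way its patterns fit together?
In other words, can a polytope with the same face lattice, but with no symmetry, be rounder?

The number of vertices is no obstacle. A maximal $1$-separated subset of the unit sphere has at most $3^p-1$ points, and its convex hull has ratio at most $2$.
Symmetry is a known obstacle. \citet{green2020} showed that the convex hull of an orbit of any finite orthogonal group has ratio at least $c\sqrt{\log p}$; see also \citet{sah2021}.
Those results require the group to act by isometries.
Optimization within a combinatorial type goes back to Steiner's isoperimetric conjecture for the Platonic solids; see \citet{fejes1950}.
For the ratio $\rho$, the optimality of regular simplices, regular polygons and the Platonic solids is classical \citep{fejes1964}.
The usual tool in higher dimensions is a comparison of spherical volumes \citep{boroczky1987}.
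It is sharp when the facets are regular simplices, which the facets of a SLOPE ball are not.
We know of no earlier answer for SLOPE balls or permutohedra in general dimension.

This paper shows that the face lattice alone forces $\rho(K)\ge\rho_p$, and that equality characterizes the QS-OSCAR ball.
The result is proved for every finite reflection group $W$ and every penalty $\max_{w\in W}\ip{w\lambda}{\beta}$, a class considered by \citet{negrinho2014}.
We draw a facet at random and choose a point in it.
For a $p$-parameter family of distributions, the variance of this point is at most what it is for the best symmetric polytope.
A topological argument then finds a member of the family under which the mean of the point is the incenter, so that the variance is at least $r(K)^2$.

After the general theorem in Section 2, Section 3 treats QS-OSCAR, and Section 4 evaluates the optimum for other polytopes.

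\section{Roundest realizations for reflection groups}
This section proves the lower bound and identifies the case of equality.
The reduction to angles between pairs of subspaces follows \citet{kassabov2011}, who used it for the uniform distribution on $W$.
Centering a family of measures by a topological argument is an idea of \citet{hersch1970}.

\subsection{Notation}
Let $p\ge2$, let $|\cdot|$ be the Euclidean norm, and let $\Sph$ be the unit sphere of $\R^p$.
Let $W\subset O(p)$ be a finite reflection group with no nonzero fixed vector.
Its unit simple roots $\alpha_i$, $i\in S=\{1,\dots,p\}$, and their reflections $s_i$ satisfy
\[
\ip{\alpha_i}{\alpha_k}=-\kappa_{ik},\qquad \kappa_{ik}=\cos(\pi/m_{ik})\qquad(i\ne k),
\]
where $m_{ik}\ge2$ is the order of $s_is_k$.
A \emph{component} is a connected component of the graph on $S$ whose edges are the pairs with $\kappa_{ik}>0$.
Let $(\varpi_i)$ be the basis dual to $(\alpha_i)$, and put $\omega_i=\varpi_i/|\varpi_i|$.
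We call the numbers $\ip{y}{\alpha_i}$ the coordinates of $y$.
The chamber $C$ consists of the vectors with nonnegative coordinates, and $y\preceq z$ means $z-y\in C$.

For $J\subset S$, let $W_J$ be generated by $\{s_i:i\in J\}$, and let $P_J$ be the orthogonal projection onto its fixed space.
Write $P_i=P_{\{i\}}$ and $\bar k=S\setminus\{k\}$, so that $P_{\bar k}y=\ip{y}{\omega_k}\omega_k$.
We use the following standard facts; see \citet{humphreys1990} for background.
\begin{itemize}
\item[(R1)] Each orbit $Wy$ meets $C$ in one point $y^+$, which depends continuously on $y$. Every $y^+-wy$ is a nonnegative combination of simple roots.
\item[(R2)] The stabilizer of $z\in C$ is $W_J$, where $J$ indexes the zero coordinates of $z$. For $y\in C$ we have $\ip{wy}{z}\le\ip yz$, with equality exactly when $wy\in W_Jy$.
\item[(R3)] $\ip{\omega_j}{\omega_k}$ is positive if $j,k$ lie in the same component, and zero otherwise. Hence $0\preceq y\preceq z$ implies $|y|\le|z|$, with equality only if $y=z$.
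\end{itemize}
We also use the method of alternating projections: in finite dimension, applying finitely many orthogonal projections cyclically converges to the projection onto the intersection of their ranges.
Since
\begin{equation}\label{Pi}
\ip{P_iy}{\alpha_i}=0,\qquad \ip{P_iy}{\alpha_k}=\ip y{\alpha_k}+\kappa_{ik}\ip y{\alpha_i}\quad(k\ne i),
\end{equation}
every $P_i$, and hence every $P_J$, preserves $C$ and $\preceq$.

For $\lambda\in C$, define
\[
K_\lambda=\{\beta:\ip{w\lambda}{\beta}\le1\text{ for all }w\in W\},
\]
the polar of $\conv(W\lambda)$.
If all $\ip\lambda{\omega_j}$ are positive, then $K_\lambda\cap C$ is the simplex with vertices $0$ and $\omega_j/\ip\lambda{\omega_j}$.
By symmetry both balls can be centered at $0$, so
\begin{equation}\label{symratio}
\rho(K_\lambda)=\rho(\conv(W\lambda))=\frac{|\lambda|}{\min_j\ip\lambda{\omega_j}}.
\end{equation}

Fix a set $I\subset S$ that contains no entire component.
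Let $C_I$ consist of the $\lambda\in C$ whose zero coordinates are exactly those in $I$.
For such $\lambda$, the set $K_\lambda$ is bounded by (R3), and the cones over its facets are the sets $wW_IC$ by (R2).
Thus $I$ determines the combinatorial type of $K_\lambda$.
We call $T_w=wW_IC\cap\Sph$ a \emph{tile}.

Put $\tau_{jk}=\ip{P_I\omega_j}{\omega_k}=\tau_{kj}$.
The vector $P_I\omega_j\in C$ is nonzero, because it has positive inner product with any $\lambda\in C_I$. Its coordinates vanish outside the component of $j$.
Hence $\tau_{jk}$ is positive if $j,k$ lie in the same component, and zero otherwise.
Let
\[
\zeta=\sum_jc_jP_I\omega_j,\qquad c_j\ge0,\quad\sum_jc_j=1,
\]
be the point of $\conv\{P_I\omega_j:j\in S\}$ nearest to $0$.
Put $\gamma=|\zeta|>0$ and $S_+=\{j:c_j>0\}$.
Then $\zeta$ lies in the closure of $C_I$, and
\begin{equation}\label{opt}
\ip\zeta{\omega_k}=\sum_jc_j\tau_{jk}\ge\gamma^2\quad(k\in S),\qquad\text{with equality for }k\in S_+.
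\end{equation}
In particular, every component meets $S_+$ and carries a positive coordinate of $\zeta$.
The polytope $K^*=\gamma^2K_\zeta$ has circumradius $1$ and inradius $\gamma$.

\subsection{Tilted distributions and a variance bound}
Let $\delta=\sum_i\varpi_i$. For $x\in\R^p$, define a probability distribution on $W$ by
\[
\mu_x(w)\propto\exp\ip{x}{w\delta}.
\]
Its expectation is $\Ex_x$, and we drop the subscript when $x$ is fixed.
For functions $g,h:W\to\R^N$, put $(g,h)=\Ex\ip gh$, $\|g\|^2=(g,g)$ and $\Var g=\|g-\Ex g\|^2$.
Let $\Hc$ be the space of such functions with mean zero.
Let $E_J$ be the conditional expectation given the coset $wW_J$.
Write $E_i=E_{\{i\}}$ and $Q_i=1-E_i$.
These operators are orthogonal projections, and the range of $E_J$ is the intersection of the ranges of the $E_i$, $i\in J$.

We show that, for every $x$, the operators $E_J$ are dominated by the $p\times p$ matrices $P_J$.
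The first step concerns a random walk on a cycle.

\begin{lemma}\label{cycle}
Let $m\ge2$, and let $b_k\in(-1,1)$, $k\in\mathbb Z$, satisfy $b_{k+m}=-b_k$.
Suppose that $0\le b_1\le\dots\le b_n$ and $b_{n+1}\ge\dots\ge b_m\ge0$ for some $0\le n\le m$.
If $0<\theta<\pi/m$, then
\begin{equation}\label{rec}
(1+b_k)u_{k+1}+(1-b_k)u_{k-1}=2u_k\cos\theta
\end{equation}
has no nonzero real solution of period $2m$.
\end{lemma}

\begin{proof}
Define
\[
v_k=\begin{pmatrix}u_k-e^{\ii\theta}u_{k-1}\\u_{k-1}-e^{\ii\theta}u_k\end{pmatrix},\qquad
M(b)=\begin{pmatrix}e^{-\ii\theta}&b\\b&e^{\ii\theta}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Equation \eqref{rec} gives $(1+b_k)v_{k+1}=M(b_k)v_k$.
Let $M=M(b_m)\cdots M(b_1)$ and $\Delta=\det M=\prod_{k=1}^m(1-b_k^2)>0$.
Since $M(-b)=\Sigma M(b)\Sigma$, periodicity gives $(\Sigma M)^2v_1=\Delta v_1$.
The Cayley--Hamilton theorem gives $(\Sigma M)^2=\tr(\Sigma M)\Sigma M+\Delta$.
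Moreover $M_{22}=\overline{M_{11}}$, so $\tr(\Sigma M)=2\ii\im M_{11}$.
It therefore suffices to show that $\im M_{11}<0$, since then $v_1=0$ and $u_0=u_1=0$.

Let $(A_0,B_0)=(1,0)$ and $(A_k,B_k)^\top=M(b_k)(A_{k-1},B_{k-1})^\top$.
Put
\[
F_k(b)=b\im(A_k\overline{B_k})+|B_k|^2\sin\theta.
\]
From $B_k=b_kA_{k-1}+e^{\ii\theta}B_{k-1}$ and $(1-b_k^2)B_{k-1}=e^{-\ii\theta}B_k-b_kA_k$, we obtain
\[
F_{k-1}(b_k)=\im(B_k\overline{B_{k-1}}),\qquad F_k(b_k)=(1-b_k^2)\im(B_k\overline{B_{k-1}}).
\]
If $F_k(b)\le0$ for some $b\ge0$, then $B_k=0$ or $\im(A_k\overline{B_k})<0$. In both cases $F_k(b')\le0$ for all $b'\ge b$.
As $F_0\equiv0$, induction yields
\begin{equation}\label{turn}
\im(B_k\overline{B_{k-1}})\le0\qquad(1\le k\le n).
\end{equation}

For $k\le m$, the sector $\Gamma_k=\{te^{-\ii\varphi}:t\ge0,\ 0\le\varphi\le k\theta\}$ is a convex cone.
We claim that $A_k\in e^{-\ii k\theta}+\Gamma_k$ and $B_k\in\Gamma_k$ for $0\le k\le n$.
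The induction step for $A_k=e^{-\ii\theta}A_{k-1}+b_kB_{k-1}$ is immediate.
For $B_k$, the induction hypothesis gives $B_k\in e^{\ii\theta}\Gamma_k$.
If $B_k\notin\Gamma_k$, then $\arg B_k\in(0,\theta]$ and $B_{k-1}\ne0$.
Hence $\arg(B_k\overline{B_{k-1}})\in(0,k\theta]\subset(0,\pi)$, contrary to \eqref{turn}. This proves the claim.

The same argument applies to $(A',B')^\top=M(b_{n+1})\cdots M(b_m)(1,0)^\top$, with $m-n$ in place of $n$.
Each $M(b)$ is symmetric, so
\[
M_{11}=A_nA'+B_nB'\in e^{-\ii m\theta}+\Gamma_m.
\]
Thus $\im M_{11}\le-\sin m\theta<0$.
\end{proof}

\begin{lemma}\label{angle}
For every $x\in\R^p$ and $i\ne j$, we have $\|E_jE_i-E_{\{i,j\}}\|\le\kappa_{ij}$.
\end{lemma}

\begin{proof}
It suffices to consider real functions on one coset of $W_{\{i,j\}}$.
Put $m=m_{ij}$, and list the coset as $w_k$, $k\in\mathbb Z/2m\mathbb Z$, with $w_{k-1}^{-1}w_k$ alternating between $s_i$ and $s_j$.
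Since $\delta$ is equidistant from the two mirrors, the points $w_k\delta$ are the consecutive vertices of a regular $2m$-gon.
Hence, for some $a\ge0$ and $\theta_0$,
\[
b_k:=\frac{\mu_x(w_k)-\mu_x(w_{k-1})}{\mu_x(w_k)+\mu_x(w_{k-1})}=\tanh\big(a\sin(\theta_0+k\pi/m)\big).
\]
After a shift of the index, this sequence satisfies the hypotheses of Lemma~\ref{cycle}.

Let $\cos\theta$, $0\le\theta\le\pi/2$, be the norm of $E_jE_i$ on the functions with mean zero on the coset.
We have $\theta>0$, because only constants lie in both ranges.
If $\cos\theta>0$, there are nonzero singular vectors $g=E_ig$ and $h=E_jh$ with $E_jg=h\cos\theta$ and $E_ih=g\cos\theta$.
Let $u_k$ be the value on $\{w_{k-1},w_k\}$ of $g$ if $w_k=w_{k-1}s_i$, and of $h$ otherwise.
The two singular vector equations are exactly \eqref{rec}. Hence $\theta\ge\pi/m$.
\end{proof}

For the symmetric group, the distributions $\mu_x$ belong to the class in Fill's spectral gap conjecture, which \citet{greaves2026} proved using orthogonal projections.
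The case $m_{ij}=3$ of Lemma~\ref{angle} is an instance of their theorem.

We pass from pairs to arbitrary subsets by a comparison in the style of \citet{dobrushin1970}.
For $g\in\Hc$, define
\[
\hat g=\sum_i\|Q_ig\|\,\varpi_i\in C.
\]
This map is continuous, positively homogeneous and subadditive with respect to $\preceq$. It vanishes only at $g=0$.

\begin{lemma}\label{compare}
Let $g\in\Hc$.
\begin{itemize}
\item[(a)] $\widehat{E_Jg}\preceq P_J\hat g$ for every $J\subset S$.
\item[(b)] Suppose that $Q_ig\ne0$ and $\widehat{E_ig}=P_i\hat g$ for all $i$. Then the functions $a_i=Q_ig/\|Q_ig\|$ satisfy $Q_ka_i=\ip{\alpha_i}{\alpha_k}a_k$ for all $i,k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\ne i$, let $\Pi$ project onto the intersection of the ranges of $Q_i$ and $Q_k$.
Two subspaces make the same Friedrichs angle as their orthogonal complements \citep[Lemma 3.9]{kassabov2011}; that is, $\|Q_kQ_i-\Pi\|=\|E_kE_i-E_{\{i,k\}}\|$.
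By Lemma~\ref{angle}, the identity
\[
Q_kE_ig=(Q_k-\Pi)g-(Q_kQ_i-\Pi)Q_ig
\]
gives $\|Q_kE_ig\|\le\|Q_kg\|+\kappa_{ik}\|Q_ig\|$.
Also $Q_iE_ig=0$.
In view of \eqref{Pi}, this is (a) for $J=\{i\}$, and alternating projections give (a) in general.

In (b), the inequality is an equality.
This forces $\Pi g=0$. It also forces $-Q_kQ_ig$ to be a nonnegative multiple of $Q_kg$ with norm $\kappa_{ik}\|Q_ig\|$.
Hence $Q_ka_i=-\kappa_{ik}a_k$. The case $k=i$ is trivial.
\end{proof}

\begin{lemma}\label{corr}
On $\Hc$ we have $\|E_{\bar k}E_IE_{\bar j}\|\le\tau_{jk}$ for all $j,k$.
Consequently, if $f_j=E_{\bar j}f_j$ and $\Var f_j\le1$ for all $j$, then
\begin{equation}\label{var}
\Var\Big(\sum_jc_jE_If_j\Big)\le\sum_{j,k}c_jc_k\tau_{jk}\sqrt{\Var f_j\,\Var f_k}\le\gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $U=E_{\bar k}E_IE_{\bar j}$ is nonzero on $\Hc$. Let $g\in\Hc$ be an eigenvector of $U^*U$ with eigenvalue $\|U\|^2$.
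Then $g=E_{\bar j}g$, so $\hat g$ is a positive multiple of $\omega_j$.
Lemma~\ref{compare}(a) gives
\[
\|U\|^2\hat g\preceq P_{\bar j}P_IP_{\bar k}P_IP_{\bar j}\hat g=\tau_{jk}^2\,\hat g,
\]
which proves the norm bound.
The variance in \eqref{var} equals $\sum_{j,k}c_jc_k\big(E_I(f_j-\Ex f_j),f_k-\Ex f_k\big)$, and $\sum_{j,k}c_jc_k\tau_{jk}=\gamma^2$.
\end{proof}

\subsection{Maps of the sphere}
The convex hull of a tile has distance exactly $\gamma$ from the origin.
Indeed, $w\zeta\in\conv T_w$ because $P_I$ is the average over $W_I$, and $\ip{w\zeta}{y}\ge\gamma^2$ on $T_w$ by \eqref{opt}.
Thus each tile has angular circumradius $\arccos\gamma$.
The next theorem shows, in particular, that a map $\Sph\to\Sph$ of nonzero degree cannot send every tile into a smaller cap.

\begin{theorem}\label{maps}
Let $\phi:\Sph\to\R^N\setminus\{0\}$ be continuous and not homotopic to a constant in $\R^N\setminus\{0\}$.
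Suppose that its image lies in some ball of radius $1$, and that every set $D_w=\conv\phi(T_w)$ has distance at least $\gamma$ from the origin.
Then all these distances equal $\gamma$.
Moreover, there is a linear isometry $L:\R^p\to\R^N$ such that $Lw\zeta\in D_w$ for all $w\in W$.
\end{theorem}

\begin{proof}
Put $f_j(w)=\phi(w\omega_j)$, and let $Z_x=\sum_jc_jE_If_j$, with $E_I$ taken under $\mu_x$.
Then $Z_x(w)\in D_w$ for every $w$.
If $o$ is the center of the ball, then
\begin{equation}\label{center}
\Var f_j+|\Ex f_j-o|^2=\Ex|f_j-o|^2\le1.
\end{equation}
Since $f_j=E_{\bar j}f_j$, Lemma~\ref{corr} gives $\Var Z_x\le\gamma^2$ under $\mu_x$.

\medskip\noindent\emph{Step 1: there is an $x$ with $\Ex_xZ_x=0$.}
For $y\in\Sph$, put $Y_y(w)=\phi(wy^+)\in D_w$.
By (R1), $y^+-w^{-1}y=\sum_iu_i\alpha_i$ with $u_i\ge0$. Hence
\[
\ip{y^+}\delta-\ip y{w\delta}=\sum_iu_i\ge|wy^+-y|.
\]
The left side vanishes for some $w$, so $\mu_{ty}(w)\le\exp(-t|wy^+-y|)$ for $t>0$.
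By the uniform continuity of $\phi$, we can fix $t$ so large that
\begin{equation}\label{conc}
\Ex_{ty}|Y_y-\phi(y)|^2<\gamma^2\qquad\text{for all }y\in\Sph.
\end{equation}

Suppose that $\Ex_xZ_x$ never vanishes. We contract $\phi$ in $\R^N\setminus\{0\}$ in three stages.
First, by \eqref{conc} and $|\phi(y)|\ge\gamma$, the segment from $\phi(y)$ to $\Ex_{ty}Y_y$ avoids $0$.
Next, let $H=sY_y+(1-s)Z_{ty}$ with $0<s\le1$.
We have $H(w)\in D_w$, so $|H|\ge\gamma$ everywhere.
Under $\mu_{ty}$ we have $\Var H<\gamma^2$, by \eqref{conc} and the triangle inequality.
Hence $\Ex_{ty}H\ne0$, and letting $s$ decrease to $0$ deforms $\Ex_{ty}Y_y$ to $\Ex_{ty}Z_{ty}$.
Finally, letting $t$ decrease to $0$ deforms this map to a constant.
All three homotopies are jointly continuous, which contradicts the hypothesis on $\phi$.

Fix an $x$ with $\Ex_xZ_x=0$, and write $Z=Z_x$.
Then $\gamma^2\le\Ex|Z|^2=\Var Z\le\gamma^2$.
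As $\mu_x$ has full support, $|Z(w)|=\gamma$ for every $w$.
This proves the first assertion. The remaining steps construct $L$.

\medskip\noindent\emph{Step 2: consequences of equality in \eqref{var}.}
Let $j,k\in S_+$.
Since $\tau_{jj}>0$, we have $\Var f_j=1$, so $\Ex f_j=o$ by \eqref{center}.
Thus $o=\Ex Z=0$, and $f_j$ is a unit vector of $\Hc$.
Equality also gives $(E_If_j,f_k)=\tau_{jk}$.
By Lemma~\ref{corr}, the Cauchy--Schwarz inequality and \eqref{opt},
\begin{equation}\label{eig}
E_{\bar k}E_If_j=\tau_{jk}f_k,\qquad E_{\bar k}Z=\gamma^2f_k.
\end{equation}
Since $Z(w)$ is the point of $D_w$ nearest to $0$, we have $\ip{f_k(w)}{Z(w)}\ge\gamma^2$.
By \eqref{eig} the mean of this quantity is $\gamma^2$. Hence
\begin{equation}\label{touch}
\ip{f_k(w)}{Z(w)}=\gamma^2\qquad(w\in W,\ k\in S_+).
\end{equation}

\medskip\noindent\emph{Step 3: $\hat Z=\zeta$.}
For $g\in\Hc$, define $\varepsilon(g)=|\hat g|^2-\|g\|^2$.
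Both $\|g\|^2-\|E_ig\|^2$ and $|\hat g|^2-|P_i\hat g|^2$ equal $\|Q_ig\|^2$.
Lemma~\ref{compare}(a) and (R3) therefore give
\begin{equation}\label{defect}
\varepsilon(E_ig)\le\varepsilon(g),\qquad\text{with equality exactly when }\widehat{E_ig}=P_i\hat g.
\end{equation}
Alternating projections converge to $E_Sg=0$, so $\varepsilon(g)\ge0$. (This inequality is a form of Kassabov's theorem.)
In particular, $\hat f_j=t_j\omega_j$ with $t_j\ge1$ for $j\in S_+$.
We show that $t_j=1$.

If $\{j\}$ is a component, then $\varpi_j=\omega_j$ and $t_j=\|Q_jf_j\|\le1$.
Otherwise, there is a $k\in S_+$, possibly equal to $j$, with $0<\tau_{jk}<1$.
If there were none, $j$ would be the only element of $S_+$ in its component, and $P_I\omega_j=\omega_j$.
Any other $l$ in that component would then satisfy $\ip\zeta{\omega_l}=c_j\ip{\omega_j}{\omega_l}<c_j=\gamma^2$, contrary to \eqref{opt}.

Pass from $f_j$ to $E_If_j$, and then to $E_{\bar k}E_If_j=\tau_{jk}f_k$, by two runs of alternating projections.
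Track $\ip{\hat g}{P_I\omega_k}$ during the first run and $\ip{\hat g}{\omega_k}$ during the second, where $g$ is the current function.
The two quantities agree at $g=E_If_j$, because $\hat g$ is then fixed by $P_I$.
A step $g\mapsto E_ig$ lowers the tracked quantity by $\ip e{P_I\omega_k}$ or $\ip e{\omega_k}$, respectively, where $e=P_i\hat g-\widehat{E_ig}\in C$.
By Lemma~\ref{compare}(a), the coordinates of $\hat g$ and $e$ vanish outside the component of $j$ throughout.
The decrease is therefore positive unless $e=0$.

The initial value is $t_j\tau_{jk}$ and the final value is $t_k\tau_{jk}$, so $t_k\le t_j$.
Exchanging $j$ and $k$ gives $t_j=t_k$. Hence $e=0$ at every step.
By \eqref{defect}, $\varepsilon(f_j)=\varepsilon(\tau_{jk}f_k)$, that is, $t_j^2-1=\tau_{jk}^2(t_j^2-1)$. Thus $t_j=1$.

It follows that $\hat Z\preceq\sum_jc_jP_I\omega_j=\zeta$.
Since $|\hat Z|\ge\|Z\|=|\zeta|$, we conclude that $\hat Z=\zeta$ and $\varepsilon(Z)=0$.

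\medskip\noindent\emph{Step 4: a linear parametrization.}
Suppose that $\varepsilon(g)=0$, and let $g'=\frac12(1+E_i)g$.
Then $\widehat{g'}\preceq\frac12(1+P_i)\hat g$, while
\[
\big|\tfrac12(1+P_i)\hat g\big|^2=|\hat g|^2-\tfrac34\|Q_ig\|^2=\|g'\|^2\le|\widehat{g'}|^2.
\]
Hence $\widehat{g'}=\frac12(1+P_i)\hat g$ and $\varepsilon(g')=0$.
By \eqref{Pi}, such a half step keeps positive coordinates positive. If the $i$th coordinate is positive, it also makes the coordinates at all neighbors of $i$ positive.
Finitely many half steps therefore lead from $Z$ to a function $g$ with $\varepsilon(g)=0$ and $Q_ig\ne0$ for all $i$.
By \eqref{defect} and $\varepsilon\ge0$, Lemma~\ref{compare}(b) applies to this $g$.

Define a linear map $\Psi:\R^p\to\Hc$ by $\Psi\alpha_i=a_i$.
Then $Q_k\Psi y=\ip y{\alpha_k}a_k$, so $E_k\Psi=\Psi P_k$, and hence $E_J\Psi=\Psi P_J$ for every $J$.
Every $Q_k$ annihilates $g-\Psi\hat g$, so $g=\Psi\hat g$.
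The half steps are invertible. Undoing them and using \eqref{eig}, we obtain
\[
Z=\Psi\zeta,\qquad f_j=\Psi\omega_j\quad(j\in S_+).
\]

\medskip\noindent\emph{Step 5: the parametrization is isometric.}
Put $L_wy=(\Psi y)(w)$ and $G_w=L_w^\top L_w$.
For $j\in S_+$, consider the subspace of those $y$ for which
\[
\ip{f_j(w)}{(\Psi y)(w)}=\ip{\omega_j}y\qquad\text{for all }w.
\]
It contains $\zeta$ by \eqref{touch}.
Applying $E_i$ with $i\ne j$ to this identity shows that the subspace is invariant under $P_i$, and hence under $s_i=2P_i-1$.
It therefore contains $W_{\bar j}\zeta$.
By (R2), these vectors are the normals of the facets of $K^*$ through $\omega_j$.
They span $\R^p$, because $\omega_j$ is a point of $K^*$ of maximal norm and thus a vertex.
Consequently $\omega_j$ belongs to
\[
V=\{y:G_wy=y\text{ for all }w\}.
\]

Fix $w$ and $i$, and let $q=\mu_x(w)/\mu_x(ws_i)$.
The maps $L_w$ and $L_{ws_i}$ agree on $\alpha_i^\perp$, and $E_ia_i=0$ gives $L_{ws_i}\alpha_i=-qL_w\alpha_i$.
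Thus $L_{ws_i}=L_w\sigma$, where
\[
\sigma=1-(1+q)\alpha_i\alpha_i^\top,\qquad \sigma^{-1}=1-(1+q^{-1})\alpha_i\alpha_i^\top.
\]
Suppose that $y\in V$ and $\ip y{\alpha_i}\ne0$.
From $G_wy=y$ and $G_w\sigma y=\sigma^{-1}y$, we get $G_w\alpha_i=q^{-1}\alpha_i$.
Taking the inner product with $y$ gives $q=1$.
As $w$ was arbitrary, $\alpha_i\in V$ and $L_{ws_i}=L_ws_i$ for all $w$.

This applies first to $y=\omega_j$ and $i=j\in S_+$, and then, with $y$ a simple root, to successive neighbors.
Since $S_+$ meets every component, it applies to all $i$.
Hence $V=\R^p$, and $L_w=Lw$ for a linear isometry $L$.
Finally, $Lw\zeta=Z(w)\in D_w$.
\end{proof}

\subsection{Polytopes}
Call a polytope \emph{compatible} with $(W,I)$ if it contains $0$ in its interior and every tile lies in the cone over one of its facets.
Every $K_\lambda$ with $\lambda\in C_I$ is compatible.

\begin{theorem}\label{main}
Let $K\subset\R^p$ be a convex polytope.
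\begin{itemize}
\item[(a)] If $K$ is combinatorially equivalent to a compatible polytope, then $\rho(K)\ge1/\gamma$, with equality exactly when $K$ is similar to $K_\zeta$.
\item[(b)] If $K$ is combinatorially equivalent to the polar of a compatible polytope, then $\rho(K)\ge1/\gamma$, with equality exactly when $K$ is similar to $\conv(W\zeta)$.
\item[(c)] For $\lambda\in C_I$, the infimum of $\rho$ over the combinatorial type of $K_\lambda$, or of $\conv(W\lambda)$, is $1/\gamma$. It is attained if and only if $\zeta\in C_I$.
\end{itemize}
\end{theorem}

\begin{proof}
First, we prove (a).
Scale so that $R(K)=1$, place an incenter at $0$, and suppose that $r(K)\ge\gamma$.
Through barycentric subdivisions, a combinatorial equivalence induces a homeomorphism of boundaries that maps facets onto facets.
Composing it with a radial projection gives a homeomorphism $\phi:\Sph\to\partial K$ that maps each tile $T_w$ into a facet $F_w$.
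Since $\phi/|\phi|$ is a homeomorphism of $\Sph$, the map $\phi$ is not homotopic to a constant in $\R^p\setminus\{0\}$.
Theorem~\ref{maps} gives $Lw\zeta\in F_w$ with $L$ orthogonal.

The hyperplane of $F_w$ misses the open ball of radius $\gamma$ about $0$, so it is tangent to that ball at $Lw\zeta$.
Every facet occurs as some $F_w$, because $\phi$ is onto.
Hence $K=\{\beta:\ip{Lw\zeta}\beta\le\gamma^2\text{ for all }w\}=LK^*$, whose ratio is $1/\gamma$.

Next, we prove (b).
Place an incenter of $K$ at $0$, let $o$ be the circumcenter, and write $r=r(K)$ and $R=R(K)$.
The polar $K^\circ$ lies in the ball of radius $1/r$ about $0$.
It contains the ellipsoid $\{z:\ip zo+R|z|\le1\}$, whose semiaxes $R/(R^2-|o|^2)$ and $(R^2-|o|^2)^{-1/2}$ are at least $1/R$.
Thus $\rho(K)\ge\rho(K^\circ)\ge1/\gamma$ by (a).
In the case of equality, $K^\circ$ is similar to $K_\zeta$ and has circumradius $1/r$, so its circumcenter is $0$.
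Therefore $K$ is similar to $\conv(W\zeta)$. The converse follows from \eqref{symratio}.

Finally, $\zeta+t\lambda\in C_I$ for $t>0$, and its ratio \eqref{symratio} tends to $1/\gamma$ as $t\to0$.
If $\zeta\in C_I$, the infimum is attained at $\zeta$.
If not, $\zeta$ has a larger stabilizer than $\lambda$, so $K_\zeta$ has fewer facets than $K_\lambda$. Then (a) and (b) exclude equality.
\end{proof}

\begin{remark}
For general polytopes, breaking a symmetry can help.
Let $p\ge3$, and take a simplicial polytope with ratio close to $1$.
Attach to one facet $F$ a very flat projective copy of the same polytope that shares $F$ pointwise.
The result still has ratio close to $1$.
Its combinatorial type is also realized by the flat copy together with its mirror image.
However, every realization that is symmetric in the hyperplane of $F$ has the simplex $F$ as a section through an incenter, and so has ratio at least $p-1$.
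\end{remark}

\section{Quasi-spherical OSCAR}
This section answers the question of Section 1.
Call a norm \emph{order-linear} if it is linear on each of the $2^pp!$ cones on which the signs of the $\beta_i$ and the order of the $|\beta_i|$ are fixed.
All SLOPE norms are order-linear.
So are the fused Lasso norms $\sum_i|\beta_i|+\sum_{i<j}u_{ij}|\beta_i-\beta_j|$ with $u_{ij}\ge0$, and the submodular norms of \citet{bach2010}.

\begin{theorem}\label{qs}
Let $p\ge2$, and let $K$ be combinatorially equivalent to the unit ball of an order-linear norm on $\R^p$.
Then $\rho(K)\ge\rho_p$, with equality if and only if $K$ is similar to the QS-OSCAR ball.
The same statement holds for the dual balls.
\end{theorem}

\begin{proof}
Let $W$ be the group of signed permutations, and let $I=\emptyset$.
Then $C=\{\beta:\beta_1\ge\dots\ge\beta_p\ge0\}$, and $K_\lambda$ is the unit ball of \eqref{slope}.
The unit ball of any order-linear norm is compatible.
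The vector $\omega_k$ has its first $k$ entries equal to $1/\sqrt k$ and the others zero.

The vector $\lambda=\lambda^{\rm QS}$ lies in the interior of $C$, and $\ip\lambda{\omega_k}=1$ for every $k$.
Writing $\lambda=\sum_ku_k\omega_k$ with $u_k>0$, we find $\sum_ku_k=|\lambda|^2$.
Thus $\lambda/|\lambda|^2$ lies in $\conv\{\omega_k\}$, and it is the nearest point to $0$ of the hyperplane through the $\omega_k$.
Hence $\zeta=\lambda/|\lambda|^2$ and $1/\gamma=|\lambda|=\rho_p$.
Theorem~\ref{main} now applies.
\end{proof}

\begin{remark}
Restricted to the balls of \eqref{slope}, Theorem~\ref{qs} is the theorem of \citet{nomura2020}.
In Theorem~\ref{qs} the polytope need not be centrally symmetric, and its vertices need not lie on the rays through $\{0,\pm1\}^p$.
\end{remark}

\section{Examples}
In this section we evaluate $1/\gamma$ for other combinatorial types.
Table~\ref{table} collects the values, each of which also applies to the dual type.

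For the permutohedron, let the symmetric group on $n\ge3$ letters act on the vectors of $\R^n$ with sum zero, and take $I=\emptyset$.
Then $\ip\lambda{\omega_k}=(\lambda_1+\dots+\lambda_k)/h_k$, where $h_k=\sqrt{k(n-k)/n}$.
Since $h$ is strictly concave, the entries $\lambda_k=h_k-h_{k-1}$ decrease strictly, and the proof of Theorem~\ref{qs} gives $\zeta=\lambda/|\lambda|^2$.
The roundest combinatorial permutohedron is therefore the convex hull of the permutations of this $\lambda$.
Its ratio is asymptotic to $\sqrt{(\log n)/2}$.
By Theorem~\ref{main}(b), it is also a lower bound for every realization of an $(n-1)$-dimensional generalized permutohedron, such as the associahedron.

If $W$ is irreducible and $I=\bar k$, then $\zeta$ is a positive multiple of $\omega_k$, and $\gamma=\min_j\ip{\omega_j}{\omega_k}$.
Hence $\conv(W\omega_k)$ is the unique roundest polytope of its type.
This covers all regular polytopes, the hypersimplices and the root polytope of $E_8$.
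For $j\le k$, the inner product $\ip{\omega_j}{\omega_k}$ equals $\sqrt{j/k}$ for signed permutations and $\sqrt{j(n-k)/(k(n-j))}$ for permutations.

The infimum need not be attained.
For the group $D_4$ with $I=\emptyset$, the three vectors $\omega_j$ at the ends of the diagram have mutual inner products $1/2$, and each has inner product $1/\sqrt2$ with the fourth.
Their mean has squared length $2/3<1/\sqrt2$, so it equals $\zeta$. It lies on the boundary of $C$.

\begin{table}[htbp]
\caption{Infimum of $\rho^2$ over all convex realizations.}\label{table}
\centering\small
\begin{tabular}{llc}
\toprule
Combinatorial type & Infimum of $\rho^2$ & Attained\\
\midrule
SLOPE ball, distinct positive weights & $\sum_{k=1}^p(\sqrt k-\sqrt{k-1})^2$ & yes\\
Ball of $|\beta|_{(1)}+\dots+|\beta|_{(k)}$ & $\max\{k,\,p/k\}$ & yes\\
Permutohedron on $n$ letters & $\sum_{k=1}^n(h_k-h_{k-1})^2$ & yes\\
Hypersimplex $\Delta(n,k)$, $k\le n/2$ & $(n-1)(n-k)/k$ & yes\\
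$24$-cell; root polytope of $E_8$ & $2$ & yes\\
Generic orbit polytope of $D_4$ & $3/2$ & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This paper determined the least ratio of circumradius to inradius within the combinatorial type of every orbit polytope of a finite reflection group.
The infimum over all realizations equals the infimum over symmetric ones, and a minimizer, when it exists, is symmetric and unique up to similarity.

For SLOPE, the constant $\rho_p$ is thus a property of the face lattice.
No polyhedral penalty with the same incidences between its sparsity and clustering patterns is closer to the Euclidean norm, in the sense of $\rho$, than QS-OSCAR.

\end{document}
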